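\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}_{\mu,L}}
\newcommand{\DD}{\mathbf{\Delta}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}

\title{\bf An Elementary Proof and a Correction of the Internal Model Theorem for Time-Varying Smooth Strongly Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear first-order method can follow a moving optimizer exactly only if it contains a model of the motion. Van Scoy and Bianchin recently stated that such a method tracks at a given rate precisely when it has a pole at every harmonic of the exosystem and is robustly stable at that rate against static gradients. We give an elementary proof that these conditions are necessary, and an explicit counterexample showing that they are not sufficient. The same short argument proves the full equivalence, at the exact rate and for the whole objective class, once static gradients are replaced by periodic ones. We also determine what the static condition does characterize.
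\end{abstract}

\section{Introduction}

A first-order method can be studied as a linear system in feedback with a gradient~\cite{LRP}. For a fixed objective, convergence splits into two requirements: the system contains an integrator, and the loop is robustly stable. This splitting underlies the convex synthesis of algorithms~\cite{SE}. The main theorem of Van Scoy and Bianchin~\cite[Thm.~1]{VB} extends it to objectives driven by a linear exosystem. The integrator is replaced by poles at all harmonics of the exosystem, and the stability requirement is left unchanged.

The proof in~\cite{VB} invokes a nonlinear internal model principle~\cite{BV1}, from a line of work based on center manifold theory~\cite{BV2}. It then uses the implicit function theorem, multivariate power series, and a resonance argument. None of these tools is needed. A finite set of harmonics is a group of roots of unity, so the optimizer is periodic. A finite Fourier sum then gives an exact trajectory of the algorithm, and subtracting it leaves a loop with a \emph{periodic} gradient. This computation also shows that the stability requirement has to change.

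{\it Contributions:}
The equivalence printed in~\cite{VB} is false, so it cannot be proved as stated. We prove its true direction, and we restore the equivalence in two ways.
\begin{itemize}
\item Theorem~\ref{thm:main} keeps the tracking statement of~\cite{VB} and corrects the stability statement. It contains the necessity direction of~\cite[Thm.~1]{VB}. Its proof (Appendix~\ref{app:main}) takes under a page and uses only linear algebra.
\item Theorem~\ref{thm:static} keeps the stability statement and corrects the tracking statement.
\item Proposition~\ref{prop:counter} refutes the printed sufficiency direction, even for analytic objectives and arbitrarily small parameter signals.
\end{itemize}

{\it Related works:}
We know of no proof of the theorem other than the one proposed in~\cite{VB}, from which we retain the idea that monomials in the parameter generate the harmonics. Centering the gradient at the optimizer and testing on quadratics are standard for static problems~\cite{SE}; the closest version is due to Miller et al.~\cite[\S4]{MSJI}. Internal models for time-varying quadratics appear in~\cite{BCZ}, and periodic internal models are the basis of repetitive control~\cite{HYON}. It is known that multiplier certificates for static nonlinearities need not survive periodic forcing~\cite{FS,Alt}. In particular, Heath et al.~\cite{HDC} identify the Zames--Falb multipliers that remain valid for periodic nonlinearities. Switching curvature is also known to destabilize momentum methods~\cite{AK}. Our counterexample exhibits these phenomena in a method that has the required internal model.

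{\it Notation:}
We write $\N=\{0,1,\dots\}$ and let $e_1$ be the first unit vector. The set $\F$ consists of the $\mu$-strongly convex functions on $\R^d$ with $L$-Lipschitz gradient. When the matrices of an algorithm act on its signals, the Kronecker factor $\otimes I_d$ is understood.

\section{Problem Setup}

Fix $0<\mu<L$ and $\rho\in(0,1)$. The task is to minimize $f(z,\theta_k)$ over $z\in\R^d$ at each time $k$. The following three assumptions are those of~\cite{VB}.

\begin{assumption}[Objective]\label{a:obj}
$f(\cdot,\theta)\in\F$ for each $\theta\in\R^p$. Its minimizer is denoted by $z^\star(\theta)$.
\end{assumption}

\begin{assumption}[Exosystem]\label{a:exo}
$\theta_{k+1}=S\theta_k$, where $S$ is a fixed matrix with bounded powers whose eigenvalues $\lambda_1,\dots,\lambda_p$ lie on the unit circle.
\end{assumption}

\begin{assumption}[No zero dynamics]\label{a:zero}
The sequence $z_k^\star=z^\star(\theta_k)$ is constant only if $\theta_k\equiv0$.
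\end{assumption}

An \emph{instance} is a pair $(f,\theta)$ satisfying Assumptions~\ref{a:obj}--\ref{a:zero}. The algorithm is
\begin{equation}\label{eq:alg}
x_{k+1}=Ax_k+Bw_k,\qquad z_k=Cx_k,\qquad w_k=\nabla_zf(z_k,\theta_k),
\end{equation}
with $A\in\R^{n\times n}$, $B\in\R^{n\times1}$, $C\in\R^{1\times n}$, and transfer function $G(\zeta)=C(\zeta I-A)^{-1}B$.

\begin{assumption}[Realization]\label{a:real}
$A$ has the eigenvalue $1$, and the unobservable eigenvalues of $(A,C)$ have modulus less than $\rho$.
\end{assumption}

The eigenvalue $1$ is also assumed in~\cite{VB}, but there the unobservable eigenvalues need only have modulus less than $1$. That is too weak to bound the \emph{state} at rate $\rho$, since one may append a decoupled state with an eigenvalue in $(\rho,1)$. Our version excludes no method, because deleting unobservable states changes neither $G$ nor the iterates $z_k$.\footnote{Under detectability alone, Theorem~\ref{thm:main} holds with $\|Cx_k\|$ in place of $\|x_k\|$ in Definition~\ref{def:stab}. Step 3 of its proof then yields only $x_k\to0$, which suffices to locate the poles.}

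\begin{definition}\label{def:track}
A \emph{reference} for an instance is a sequence with $x_{k+1}^\star=Ax_k^\star$ and $Cx_k^\star=z_k^\star$, that is, a trajectory of~\eqref{eq:alg} that stays on the optimizer. The algorithm \emph{tracks} the instance with rate $\rho$ and constants $c,\delta>0$ if there is a reference such that
\[
\|z_k-z_k^\star\|\le c\rho^k\|x_0-x_0^\star\|\quad\text{for all }k\in\N\text{ whenever }\|x_0-x_0^\star\|<\delta .
\]
\end{definition}

Tracking a class of instances means doing so with common constants. Letting the constants depend on the instance does not change Theorem~\ref{thm:main}; see Appendix~\ref{app:uniform}.\footnote{In~\cite{VB} the error is measured from $x_0^\star$, but the ball of initial states is written around a fixed point $x_*$ of $A$. Our verdict on the printed theorem holds for that center too. Proposition~\ref{prop:counter} applies to every ball, and the proof of (i)$\Rightarrow$(ii) needs the ball only for static objectives, which can be translated so that $x_0^\star=x_*$.}

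Let $\DD=\{\nabla g \mid g\in\F,\ \nabla g(0)=0\}$, and consider the loop
\begin{equation}\label{eq:loop}
x_{k+1}=Ax_k+B\Delta_k(Cx_k),\qquad\Delta_k\in\DD .
\end{equation}

\begin{definition}\label{def:stab}
The loop is \emph{$N$-periodically stable} with rate $\rho$ if there is $c>0$ such that $\|x_k\|\le c\rho^k\|x_0\|$ for all $k$, all $x_0$, and all sequences in $\DD$ with $\Delta_{k+N}=\Delta_k$. For $N=1$ we call it \emph{statically stable}.
\end{definition}

Static stability is the robust exponential stability of~\cite{VB}.

\section{Internal Model Characterization}

The set of harmonics is $\Omega=\{\lambda_1^{\alpha_1}\cdots\lambda_p^{\alpha_p}\mid\alpha\in\N^p\}$. In our terminology, \cite[Thm.~1]{VB} asserts that the following are equivalent:
\begin{itemize}
\item[(i)] The algorithm tracks all instances with rate $\rho$.
\item[(ii)] $G$ has a pole at each $\omega\in\Omega$, and the loop is statically stable with rate $\rho$.
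\end{itemize}
The pole condition is written there as $G=KH$, with $K$ proper and $H(\zeta)=\zeta^{|\Omega|-1}/\prod_{\omega\in\Omega}(\zeta-\omega)$. As in the appendix of~\cite{VB}, we understand that $K$ cancels no pole of $H$, since otherwise every strictly proper $G$ would factor in this way. Our main result replaces one word of (ii).

\begin{theorem}[Internal model theorem]\label{thm:main}
Under Assumption~\ref{a:real}, statement {\rm(i)} is equivalent to the following:
\begin{itemize}
\item[\rm(ii$'$)] $G$ has a pole at each $\omega\in\Omega$, so that $N=|\Omega|$ is finite, and the loop is $N$-periodically stable with rate $\rho$.
\end{itemize}
In that case tracking is global in $x_0$. In particular, {\rm(i)} implies {\rm(ii)}.
\end{theorem}

The proof is in Appendix~\ref{app:main}. It is organized around the \emph{centered gradient}
\[
\Phi_\theta(z)=\nabla_zf\bigl(z^\star(\theta)+z,\theta\bigr),\qquad\Phi_\theta\in\DD .
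\]
Static stability is the right condition when $\Phi_\theta$ varies little or not at all. Call $f$ a \emph{translation} if $f(z,\theta)=g(z-\pi(\theta))$ for some $g\in\F$ and some map $\pi$; then $\Phi_\theta=\Phi_0$ for all $\theta$. More generally, call an objective $f$ \emph{regular} if, for each $R>0$,
\[
\sup_{0<\|z\|\le R}\frac{\|\Phi_\theta(z)-\Phi_0(z)\|}{\|z\|}\to0\qquad\text{as }\theta\to0 .
\]
Every objective with jointly continuous $\nabla_zf$ and $\nabla_z^2f$ is regular, because $\|z^\star(\theta)-z^\star(0)\|\le\|\nabla_zf(z^\star(0),\theta)\|/\mu$ and $\Phi_\theta(z)=\int_0^1\nabla_z^2f(z^\star(\theta)+tz,\theta)z\,dt$.

\begin{theorem}[Meaning of the static condition]\label{thm:static}
Under Assumption~\ref{a:real}, statement {\rm(ii)} is equivalent to each of the following:
\begin{itemize}
\item[\rm(a)] The algorithm tracks with rate $\rho$ all instances whose objective is a translation.
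\item[\rm(b)] There are $c,\delta>0$ with this property: for each regular $f$ and each $r\in(\rho,1)$, there is $\varepsilon>0$ such that all instances $(f,\theta)$ with $\|\theta_0\|<\varepsilon$ are tracked with rate $r$ and constants $c,\delta$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:static}. Statement (b) is local in the parameter as well as in the state, like the notion of tracking in~\cite[Def.~1]{BV2}. Thus the printed equivalence holds for smooth objectives and small signals if the rate is read as $\rho+o(1)$ as $\theta_0\to0$.

\section{Limits of Static Certificates}

We next show that periodic stability cannot be weakened to static stability in Theorem~\ref{thm:main}, and that $r$ cannot be replaced by $\rho$ in Theorem~\ref{thm:static}(b).

\subsection{Counterexample}

Let $p=1$ and $S=-1$, so that $\Omega=\{1,-1\}$. For $m\in\{\frac12,\frac18\}$, set
\[
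\mu=1-m^2,\quad L=1+m^2,\quad\gamma=\frac{2m}{1+m^2},\quad
\chi_\mu(\zeta)=(\zeta^3+m)(\zeta-\gamma),\quad\chi_L(\zeta)=\zeta(\zeta^3-m).
\]
The algorithm is a minimal realization of
\begin{equation}\label{eq:G}
G=\frac{\chi_\mu-\chi_L}{L\chi_\mu-\mu\chi_L}.
\end{equation}
With $d=2$, $u_\theta=(\cos\theta,\sin\theta)$, and $u_\theta^\perp=(-\sin\theta,\cos\theta)$, the objective is
\begin{equation}\label{eq:f}
f(z,\theta)=\tfrac\mu2\langle u_\theta,z-\theta e_1\rangle^2+\tfrac L2\langle u_\theta^\perp,z-\theta e_1\rangle^2 .
\end{equation}
It is analytic and $z_k^\star=(-1)^k\theta_0e_1$, so every $\theta_0$ gives an instance.

\begin{proposition}[Failure of sufficiency]\label{prop:counter}
In both of the following cases, Assumption~\ref{a:real} and statement {\rm(ii)} hold, while the stated failure occurs on~\eqref{eq:f} for all $x_0$ outside a proper affine subspace.
\begin{enumerate}
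\item For $m=\frac12$, $\rho=\frac9{10}$, and $\theta_0=\frac\pi4$, the tracking error is unbounded.
\item For $m=\frac18$, $\rho=\frac12$, and each sufficiently small $\theta_0\ne0$, the tracking error is not $O(\rho^k)$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:counter}.

\subsection{Consequences}

\begin{itemize}
\item The step that fails in~\cite{VB} is its Lemma~1, which infers tracking at rate $\rho$ from static stability and the internal model equations.
\item A design certified against static gradients has the guarantees of Theorem~\ref{thm:static}. Obtaining (i) requires a certificate valid for periodic gradients. Multipliers whose delays are multiples of $N$ are designed for this purpose~\cite{Alt,HDC}.
\item The method simulated in~\cite[\S5.1]{VB} is unaffected. It reads $z_{k+6}=z_k-0.18w_k$ with $\mu=1$ and $L=10$. Since $\|z-0.18\Delta(z)\|\le0.82\|z\|$ for every $\Delta\in\DD$, it satisfies (ii$'$) with $\rho=0.82^{1/6}\approx0.967$.
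\end{itemize}

\section{Conclusions}

A linear first-order method tracks every instance at rate $\rho$ exactly when it has poles at the harmonics and is stable at that rate against periodic gradients. The proof needs a finite Fourier sum, two families of test objectives, and a determinant identity. Static stability is strictly weaker in general: it characterizes tracking of translations, and tracking of small signals with a vanishing loss of rate.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We begin with two observations. First, $S$ is diagonalizable by Assumption~\ref{a:exo}. The set $\Omega$ lies on the unit circle and is closed under multiplication. If it has $N<\infty$ elements, it is therefore the group of $N$th roots of unity, and $S^N=I$.

Second, if an instance has a reference, then subtraction shows that $\tilde x_k=x_k-x_k^\star$ obeys
\begin{equation}\label{eq:err}
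\tilde x_{k+1}=A\tilde x_k+B\Phi_{\theta_k}(C\tilde x_k),\qquad z_k-z_k^\star=C\tilde x_k .
\end{equation}
This is the loop~\eqref{eq:loop} with $\Delta_k=\Phi_{\theta_k}$.

\medskip\noindent{\bf (ii$'$) $\Rightarrow$ (i).}
The optimizer is $N$-periodic, so $z_k^\star=\sum_{\omega\in\Omega}\omega^ka_\omega$ for some $a_\omega\in\mathbb{C}^d$. Each pole $\omega$ is an eigenvalue of $A$, and by Assumption~\ref{a:real} it has an eigenvector $v_\omega$ with $Cv_\omega=1$. Hence
\begin{equation}\label{eq:ref}
x_k^\star=\re\sum_{\omega\in\Omega}\omega^k\,v_\omega\otimes a_\omega
\end{equation}
is a reference. Since $\Phi_{\theta_k}$ is $N$-periodic, stability of~\eqref{eq:err} gives the tracking bound for every $x_0$.

\medskip\noindent{\bf (i) $\Rightarrow$ (ii$'$).}
\emph{Step 1: harmonics are eigenvalues.}
Take nonzero complex linear forms $\ell_i$ with $\ell_i(S\theta)=\lambda_i\ell_i(\theta)$. Choose $\bar\theta\in\R^p$ at which none vanishes, and scale them so that $\ell_i(\bar\theta)=1$. For $\omega=\prod_i\lambda_i^{\alpha_i}$, the polynomial $\pi_\omega=\prod_i\ell_i^{\alpha_i}$ satisfies $\pi_\omega(S^k\bar\theta)=\omega^k$. If $\omega\ne1$, then
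\[
f(z,\theta)=\tfrac\mu2\|z-\re\pi_\omega(\theta)\,e_1\|^2,\qquad\theta_k=S^k\bar\theta
\]
is an instance, since its optimizer $\re(\omega^k)e_1$ is not constant. Its reference provides $\xi\in\R^n$ with $CA^k\xi=\re\omega^k$ for all $k$. Thus
\[
C(\zeta I-A)^{-1}\xi=\tfrac12(\zeta-\omega)^{-1}+\tfrac12(\zeta-\bar\omega)^{-1},
\]
and $\omega$ is an eigenvalue of $A$. So is $1$, by Assumption~\ref{a:real}. In particular $N=|\Omega|\le n$.

\emph{Step 2: every periodic loop is an error system.}
Let $\Delta_k=\nabla g_k$ be an $N$-periodic sequence in $\DD$. The points $S^k\bar\theta$, $0\le k<N$, are distinct, because $\pi_\omega$ separates them when $\omega$ is a primitive $N$th root of unity. Define
\[
f(z,S^k\bar\theta)=g_k(z-ke_1)\quad(0\le k<N),\qquad f(z,\theta)=g_0(z)\quad\text{for all other }\theta .
\]
Pair $f$ with $\theta_k=S^k\bar\theta$ if $N\ge2$, and with $\theta_k\equiv0$ if $N=1$. This is an instance with $\Phi_{\theta_k}=\Delta_k$. By (i) and~\eqref{eq:err}, the loop satisfies
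\begin{equation}\label{eq:out}
\|Cx_k\|\le c\rho^k\|x_0\|\qquad(k\in\N)
\end{equation}
whenever $\|x_0\|<\delta$. For $t>0$, the sequence $tx_k$ solves the loop with the maps $t\Delta_k(\cdot/t)\in\DD$. Taking $t$ small extends~\eqref{eq:out} to all $x_0$.

\emph{Step 3: state decay and poles.}
By Assumption~\ref{a:real} and pole placement, there is $F$ such that $A+FC$ has spectral radius less than $\rho$. Write the loop as
\[
x_{k+1}=(A+FC)x_k+\bigl[B\Delta_k(Cx_k)-FCx_k\bigr].
\]
By~\eqref{eq:out}, the bracket has norm at most $(L\|B\|+\|F\|)c\rho^k\|x_0\|$. Since $\sum_k\rho^{-k}\|(A+FC)^k\|<\infty$, the loop is $N$-periodically stable with rate $\rho$. The choice $\Delta_k(z)=\mu z$ shows that $A+\mu BC$ has no eigenvalue on the unit circle. Finally,
\[
1-\mu G(\zeta)=\frac{\det(\zeta I-A-\mu BC)}{\det(\zeta I-A)} .
\]
At each $\omega\in\Omega$ the denominator vanishes and the numerator does not, so $\omega$ is a pole of $G$. \qed

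\section{Proof of Theorem~\ref{thm:static}}\label{app:static}

\noindent{\bf (a) or (b) $\Rightarrow$ (ii).}
Step 1 above uses only translations. Keeping $f$ and replacing $\bar\theta$ by a small positive multiple merely rescales the optimizer, so that step applies under either hypothesis. Given $\nabla g\in\DD$, the instance $f(z,\theta)=g(z)$, $\theta_k\equiv0$ yields~\eqref{eq:out} for the static loop and $\|x_0\|<\delta$; under (b), let $r\downarrow\rho$. Scaling and Step 3 now give (ii).

\medskip\noindent{\bf (ii) $\Rightarrow$ (a) and (b).}
The construction~\eqref{eq:ref} uses only the poles, so every instance has a reference. For a translation, \eqref{eq:err} is a static loop, which proves (a).

For (b), let $c_0$ be the constant of static stability and fix any $\delta>0$. Given $f$ and $r$, choose an integer $M\ge1$ with $2c_0\rho^M\le r^M$. The maps $T_\theta(x)=Ax+B\Phi_\theta(Cx)$ fix the origin and share a Lipschitz constant $\Lambda\ge1$. Put $\eta=c_0\rho^M/(M\Lambda^{M-1})$. By regularity and boundedness of the powers of $S$, all sufficiently small $\theta_0$ satisfy
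\[
\|T_{\theta_k}(x)-T_0(x)\|\le\eta\|x\|\qquad(k\in\N,\ \|x\|\le\Lambda^M\delta).
\]
If $\|\tilde x_k\|<\delta$, induction gives $\|\tilde x_{k+i}-T_0^i(\tilde x_k)\|\le i\eta\Lambda^{i-1}\|\tilde x_k\|$ for $0\le i\le M$. Hence $\|\tilde x_{k+i}\|\le2c_0\rho^i\|\tilde x_k\|$, and in particular $\|\tilde x_{k+M}\|\le r^M\|\tilde x_k\|<\delta$. Iterating over blocks of length $M$ yields $\|\tilde x_k\|\le2c_0r^k\|\tilde x_0\|$ whenever $\|\tilde x_0\|<\delta$. This is (b) with $c=2c_0\|C\|$. \qed

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

In the two cases $\gamma=\frac45$ and $\gamma=\frac{16}{65}$, respectively. In both, $\gamma\le\rho^2$, $m\le\rho^3$, and $\gamma^3\ne m$.

\emph{Realization and poles.}
Since $\gamma^3\ne m$, the polynomials $\chi_\mu$ and $\chi_L$ are coprime, so~\eqref{eq:G} is in lowest terms. Its denominator vanishes at $\pm1$, because
\[
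L\chi_\mu(\pm1)=(1-m^2)(1\mp m)=\mu\chi_L(\pm1).
\]
This gives the pole condition and Assumption~\ref{a:real}. Let $\sigma$ be the forward shift. In controllable canonical form the state is $x_k=(y_k,\dots,y_{k+3})$, where $(L-\mu)w=(L\chi_\mu-\mu\chi_L)(\sigma)y$ and $(L-\mu)z=(\chi_\mu-\chi_L)(\sigma)y$. Equivalently,
\begin{equation}\label{eq:latent}
q:=w-\mu z=\chi_\mu(\sigma)y,\qquad s:=Lz-w=-\chi_L(\sigma)y .
\end{equation}

\emph{Static stability.}
We rederive the weighted off-by-one inequality of~\cite{LRP}. Let $w=\nabla g(z)$ with $\nabla g\in\DD$ and $g(0)=0$. The function $\varphi=g-\frac\mu2\|\cdot\|^2$ is convex and $(L-\mu)$-smooth, with gradient $q$. For any two points it therefore satisfies~\cite[Thm.~2.1.5]{Nes}
\[
\varphi(z')\ge\varphi(z)+\langle q,z'-z\rangle+\frac{\|q'-q\|^2}{2(L-\mu)} .
\]
With $h=(L-\mu)\varphi(z)-\frac12\|q\|^2$, this reads $h'\ge h+\langle q,s'-s\rangle$. Placing either point at the origin gives $0\le h\le\langle q,s\rangle$. Along a trajectory, combine $h_{k+1}\le\langle q_{k+1},s_{k+1}\rangle$ and $h_{k+1}-h_k\le\langle q_{k+1},s_{k+1}-s_k\rangle$ with weights $1-\gamma$ and $\gamma$ to get
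\[
h_{k+1}-\gamma h_k\le\langle q_{k+1},s_{k+1}-\gamma s_k\rangle .
\]
Put $v_k=y_{k+1}-\gamma y_k$. By~\eqref{eq:latent}, the right side is
\[
\langle mv_{k+1}+v_{k+4},\,mv_{k+1}-v_{k+4}\rangle=m^2\|v_{k+1}\|^2-\|v_{k+4}\|^2 .
\]
Since $\gamma\le\rho^2$ and $m\le\rho^3$, the quantity
\[
V_k=h_k+\|v_{k+3}\|^2+\rho^2\|v_{k+2}\|^2+\rho^4\|v_{k+1}\|^2
\]
satisfies $V_{k+1}\le\rho^2V_k$. Also $V_0=O(\|x_0\|^2)$ uniformly in $g$, because $h_0\le\langle q_0,s_0\rangle$ and $\|w_0\|\le L\|z_0\|$. Thus $\|v_k\|=O(\rho^k\|x_0\|)$ uniformly in $g$. The same holds for $y_k$, since $y_{k+1}=\gamma y_k+v_k$ and $\gamma<\rho$. This proves (ii), in every dimension.

\emph{Modes of the error system.}
For the objective~\eqref{eq:f}, a reference exists by~\eqref{eq:ref}, and the error system~\eqref{eq:err} is linear. In the variables~\eqref{eq:latent} for that system, it says precisely that $q_k\perp u_{\theta_k}$ and $s_k\perp u_{\theta_k}^\perp$. Let $t=\tan\theta_0$. The complex sequence $y_k=(a\zeta^k,b(-\zeta)^k)$ satisfies these conditions if
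\[
a\chi_\mu(\zeta)+tb\chi_\mu(-\zeta)=0,\qquad-ta\chi_L(\zeta)+b\chi_L(-\zeta)=0 .
\]
The determinant of these equations in $(a,b)$ is $\zeta D_t(\zeta)$, where
\[
D_t(\zeta)=(\zeta^3+m)^2(\zeta-\gamma)+t^2(\zeta^3-m)^2(\zeta+\gamma).
\]
Suppose $D_t$ has a root with $|\zeta|>r>0$. Then the real or imaginary part of such a sequence gives a state error that is not $O(r^k)$. If its tracking error were $O(r^k)$, then so would be the gradient and, by observability, the state error. Hence the initial errors whose tracking error is $O(r^k)$ form a proper subspace. It remains to find such a root for $r=1$ in case 1 and for $r=\rho$ in case 2.

\emph{Case 1.} Here $t=1$ and $D_1(\zeta)=2\zeta(\zeta^6-\frac45\zeta^2+\frac14)$. The cubic $\nu^3-\frac45\nu+\frac14$ equals $\frac1{20}>0$ at $\nu=-1$, so it has a root $\nu<-1$. Take $\zeta^2=\nu$.

\emph{Case 2.} Let $\zeta_0=\rho e^{\ii\pi/3}$, so that $\zeta_0^3=-m$. Near $\zeta_0$, let $\tau(\zeta)$ be an analytic square root of $(\zeta-\gamma)/(\zeta+\gamma)$. There the equation $D_t(\zeta)=0$ becomes
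\[
E(\zeta):=\frac{\zeta^3+m}{\zeta^3-m}\,\tau(\zeta)=\pm\ii t .
\]
We have $E(\zeta_0)=0$ and $\zeta_0E'(\zeta_0)=\frac32\tau(\zeta_0)\ne0$. Inverting $E$ locally gives two roots
\[
\zeta=\zeta_0\Bigl(1\pm\frac{2\ii t}{3\tau(\zeta_0)}+O(t^2)\Bigr).
\]
Since $\zeta_0$ is not real, neither is $\tau(\zeta_0)^2$, and so $\ii/\tau(\zeta_0)$ has nonzero real part. For each small $t\ne0$, one of the two roots therefore has modulus greater than $\rho$. \qed

\section{Instance-Dependent Constants}\label{app:uniform}

This appendix is needed only if $c$ and $\delta$ in (i) may depend on the instance. Steps 1 and 3 of Appendix~\ref{app:main} are then unchanged, and the following uniform boundedness argument replaces the scaling at the end of Step 2.

\begin{lemma}[Uniformity]
Suppose each $N$-periodic sequence in $\DD$ has its own $c,\delta>0$ such that~\eqref{eq:out} holds for $\|x_0\|<\delta$. Then~\eqref{eq:out} holds with a single $c$ for all such sequences and all $x_0$.
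\end{lemma}

\begin{proof}
Under locally uniform convergence, $\DD^N$ is compact and metrizable by the Arzel\`a--Ascoli theorem, and each $x_k$ depends continuously on the tuple. The tuples for which $(c,\delta)=(M,1/M)$ works form a closed set. These sets, for $M=1,2,\dots$, cover $\DD^N$. By Baire's theorem, one of them contains a nonempty open set $U$; fix its index $M$.

Call a tuple \emph{strict} if its potentials lie in $\mathcal F_{\mu+\eta,L-\eta}$ for some $\eta>0$. Convex combinations with the map $z\mapsto\frac{\mu+L}2z$ show that strict tuples are dense. Take a strict tuple $(\nabla\hat g_i)\in U$ and any strict tuple $(\nabla g_i)$, with all potentials vanishing at $0$. Let $\psi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. For $T\ge1$, put $\epsilon=e^{-3T}$, $\beta(z)=\psi(T^{-1}\log\|z\|)$, $\beta(0)=0$, and
\[
g_i^T(z)=\beta(z)\,\hat g_i(z)+(1-\beta(z))\,\epsilon^2g_i(z/\epsilon).
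\]
The two blended functions are bounded by $L\|z\|^2/2$, and their gradients by $L\|z\|$. Moreover, $\nabla\beta=O(T^{-1}\|z\|^{-1})$ and $\nabla^2\beta=O(T^{-1}\|z\|^{-2})$. So $\nabla g_i^T$ is Lipschitz, and almost everywhere $\nabla^2g_i^T$ is within $O(1/T)$ of a convex combination of the two Hessians. By strictness, $\nabla g_i^T\in\DD$ for large $T$. Since $g_i^T=\hat g_i$ for $\|z\|\ge e^{-T}$, the tuple $(\nabla g_i^T)$ lies in $U$ for large $T$.

Now let $x_0,\dots,x_k$ be a trajectory of the loop for $(\nabla g_i)$. For large $T$ we have $\|\epsilon x_0\|<1/M$ and $\|\epsilon Cx_j\|<e^{-2T}$ for all $j\le k$. Then $\epsilon x_0,\dots,\epsilon x_k$ is a trajectory for $(\nabla g_i^T)$, whence $\|Cx_k\|\le M\rho^k\|x_0\|$. By density, this bound holds for all tuples.
\end{proof}

\begin{thebibliography}{99}\footnotesize

\bibitem{LRP} L.~Lessard, B.~Recht, and A.~Packard, ``Analysis and design of optimization algorithms via integral quadratic constraints,'' \emph{SIAM J. Optim.}, vol.~26, no.~1, pp.~57--95, 2016.

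\bibitem{SE} C.~Scherer and C.~Ebenbauer, ``Convex synthesis of accelerated gradient algorithms,'' \emph{SIAM J. Control Optim.}, vol.~59, no.~6, pp.~4615--4645, 2021.

\bibitem{VB} B.~Van~Scoy and G.~Bianchin, ``Convex synthesis of first-order methods for time-varying smooth strongly convex optimization,'' arXiv:2604.09926, 2026.

\bibitem{BV1} G.~Bianchin and B.~Van~Scoy, ``The discrete-time internal model principle of time-varying optimization: Limitations and algorithm design,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2025.

\bibitem{BV2} G.~Bianchin and B.~Van~Scoy, ``The internal model principle of time-varying optimization,'' \emph{IEEE Trans. Automat. Control}, 2026, arXiv:2407.08037.

\bibitem{MSJI} J.~Miller, C.~Scherer, F.~Jakob, and A.~Iannelli, ``Structure, analysis, and synthesis of first-order algorithms,'' arXiv:2603.24795, 2026.

\bibitem{BCZ} N.~Bastianello, R.~Carli, and S.~Zampieri, ``Internal model-based online optimization,'' \emph{IEEE Trans. Automat. Control}, vol.~69, pp.~689--696, 2024.

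\bibitem{HYON} S.~Hara, Y.~Yamamoto, T.~Omata, and M.~Nakano, ``Repetitive control system: A new type servo system for periodic exogenous signals,'' \emph{IEEE Trans. Automat. Control}, vol.~33, no.~7, pp.~659--668, 1988.

\bibitem{FS} V.~Fromion and M.~G. Safonov, ``Popov--Zames--Falb multipliers and continuity of the input/output map,'' in \emph{Proc. 6th IFAC Symp. Nonlinear Control Systems}, 2004.

\bibitem{Alt} D.~Altshuller, \emph{Frequency Domain Criteria for Absolute Stability}. Springer, 2013.

\bibitem{HDC} W.~P. Heath, S.~Das, and J.~Carrasco, ``Multipliers for forced Lurye systems with slope-restricted nonlinearities,'' arXiv:2512.24453.

\bibitem{AK} A.~Attia and T.~Koren, ``Algorithmic instabilities of accelerated gradient descent,'' arXiv:2102.02167, 2021.

\bibitem{Nes} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.

\end{thebibliography}

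\end{document}
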